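\documentclass[10pt,a4paper,fleqn]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\FF}{\mathrm{FF}}

\begin{document}

\title{Universal distribution of interspike intervals of a weakly noisy neuron with a long inhibitory autapse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A non-adaptive neuron is driven by a renewal stream of excitatory impulses, and each of its spikes resets it after a delay $\Delta$. The feedback line may hold any number of impulses. We consider the limit of many small input impulses, in which the interspike intervals (ISIs) without feedback are asymptotically Gaussian, with mean $1$ and standard deviation $\sigma\to0$. Under moment conditions, and for every fixed non-integer $\Delta>1$, we find the limit of all joint distributions of the stationary output ISIs. It depends neither on the neuronal model nor on the input distribution. The ISIs repeat with period $n=\lceil\Delta\rceil$, and one period is uniformly distributed over the divisions of $\Delta+1$ into $n$ intervals of length at least $1$. If moreover $\Delta>2$, the Fano factor of the spike count in a window of length $\sigma^{-2}$ is at least $\sigma^{-1+o(1)}$, so it diverges as the neuron becomes more precise. The assumptions are verified for the perfect integrator, and for the binding and leaky integrate-and-fire neurons under suprathreshold stimulation.
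\end{abstract}

\section{Introduction}

Many inhibitory neurons receive their own spikes back through autapses, and in fast-spiking cortical cells this improves the precision of spike timing \cite{Bacci}. A neuron with an autapse is also the simplest model of a recurrent inhibitory loop. A basic question about such a loop is how it changes the statistics of firing.

Exact answers were obtained for Poisson stimulation in \cite{VK,VS}, and for renewal stimulation by Shchur and Vidybida \cite{SV}. There the inhibitory impulse returns the neuron to rest, and the output ISI distribution is expressed through the one without feedback, for a whole class of models. For threshold 2, an initial segment of the distribution turns out to be model-independent. The derivation in \cite{SV} has two restrictions. The feedback line holds at most one impulse, and the stationary regime is established under a smallness condition on the delay.

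When the delay exceeds a typical ISI and all spikes are fed back, the situation is different. Deterministic loops of this kind have many coexisting periodic spike patterns, and have been proposed as memory devices \cite{Foss96,MaWu}. The regular pattern loses stability in a degenerate way when the slope of the phase response curve equals $-1$ \cite{Klinshov15}, and a complete reset has this slope at every phase. The effect of noise on coexisting patterns has been studied for other types of feedback, by simulations, experiments and approximate theories \cite{Foss97,DHuys,Klinshov20}. To our knowledge, it has not been determined which patterns a resetting neuron adopts under weak noise, or with what probabilities.

We solve this problem for the class of models of \cite{SV}, with no limit on the number of impulses in the line. We work in the limit where many small impulses are needed for firing, under conditions (A1) and (A2) of Sect.~\ref{model}. Without feedback such a neuron fires almost periodically \cite{SK}. The delay may be any fixed non-integer multiple, greater than one, of the mean feedback-free ISI. Theorem~\ref{main} gives the limit of all joint ISI distributions in closed form. In this limit the whole distribution is model-independent. Theorem~\ref{fano} shows that, once the delay exceeds two mean ISIs, the spike count in suitable windows becomes arbitrarily more variable than a Poisson count.

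The proof passes to the limit in the stationarity equation, as is done for queueing networks \cite{HW,BDM}. The main difficulty is that the number of circulating impulses changes, and that a suppressed spike reappears at another place in the pattern. Two probabilistic estimates that deal with this are proved in Appendices~\ref{appA} and~\ref{appB}. Sect.~\ref{exact} checks the result on a model that can be solved at any noise level.

\section{Methods}

\subsection{The neuron and its stimulation}\label{model}

The neuron is deterministic and time-homogeneous, and fires only at the moments of input impulses. Each spike resets it at once, and again $\Delta$ time units later. After a reset it stays at rest until the next input impulse. The input intervals are independent copies of a random variable $\eta$. The input is not affected by resets.

Without feedback an ISI equals $T=\eta+W$, where $W$ is the time from the first input impulse to the firing. In the notation of \cite{SV}, the distributions of $\eta$, $W$ and $T$ are $p^{in}$, $p^{o\_if}$ and $p^0$. We take $\E T$ as the time unit, put $\sigma^2=\operatorname{Var}T$, and consider a family of neurons and inputs with $\sigma\to0$ such that:
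\begin{itemize}
\item[(A1)] $(T-1)/\sigma$ converges in law to a standard Gaussian, and each of its moments stays bounded;
\item[(A2)] $\eta=c_\sigma\eta^\circ$, where $c_\sigma=O(\sigma^2)$ and $\eta^\circ$ has a fixed density with all moments finite.
\end{itemize}
Appendix~\ref{appC} verifies these conditions for the standard models. The delay is fixed in our time unit, and we write
\[
\Delta=n-1+\theta,\qquad L=\Delta+1=n+\theta,\qquad n\ge2\text{ an integer},\quad 0<\theta<1 .
\]
Constants $c,C>0$ may depend on $\Delta$ and on the family, but not on $\sigma$.

\subsection{The chain of gaps}

Just after a spike the neuron is at rest, the input starts afresh, and the line holds impulses with times-to-live $0<s_1<\dots<s_k=\Delta$. These data form a Markov chain $X_0,X_1,\dots$, with one step per spike. A \emph{stationary regime} is any invariant distribution of this chain. If $\eta$ is unbounded there is exactly one, by Doeblin's criterion: from any state, the state with $k=1$ follows with probability at least $\Pr(\eta>\Delta)$.

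We describe a state by its \emph{gaps} $\gamma_1=s_1+1$, $\gamma_i=s_i-s_{i-1}$, or by their \emph{excesses} $x_i=\gamma_i-1$. The gaps $\gamma_2,\dots,\gamma_k$ are the last $k-1$ ISIs. All gaps add up to $L$, and we picture them as consecutive arcs, from left to right, of a circle of length $L$.

Generate each step from its own independent copy of the input. Put $s_0=0$ and $s_{k+1}=\infty$. For $0\le i\le k$, let $T_i$ be the time from a reset at $s_i$ to the firing that would follow if there were no later resets. Call $\xi_i=T_i-1$ the \emph{noises} of the step, and put $\Xi=\max_i|\xi_i|$. Let $I$ be the first $i$ with $T_i<s_{i+1}-s_i$. The next ISI is $s_I+T_I$, and the next state is
\begin{equation}\label{step}
X'=\begin{cases}
(\gamma_1-T_0,\ \gamma_2,\dots,\gamma_k,\ T_0),& I=0,\\
(\gamma_{I+1}-\xi_I,\ \gamma_{I+2},\dots,\gamma_k,\ \gamma_1+\dots+\gamma_I+\xi_I),&1\le I<k,\\
(L),& I=k.
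\end{cases}
\end{equation}
There are three types of step that matter.
\begin{enumerate}
\item If $\xi_0<x_1-1$, then $I=0$ and the first gap \emph{splits}. A new gap of length $T_0$ appears at its left end.
\item If $I=1<k$, the step is \emph{regular}. The amount $\xi_1$ passes from the second gap to the first, and the list is rotated.
\item If $I\ge2$, the first gap \emph{absorbs} the gaps $2,\dots,I$. Given $I\ge i$, where $1\le i<k$, gap $i+1$ is absorbed exactly when $\xi_i\ge x_{i+1}$.
\end{enumerate}
The \emph{push} of a step is $P=\sum_{1\le i<k}\mathbf 1_{I\ge i}\,(\xi_i-x_{i+1})_+$.

As in \cite{SV}, write $T_i=R_i+W_i$, where $R_i$ is the wait for the first input after $s_i$. The term $W_i$ has the law of $W$ and is independent of the event $\{I\ge i\}$. By (A2) and Lorden's bound on the moments of the residual waiting time \cite{Lorden}, $\E R_i^q\le C_q\sigma^{2q}$ for all $q$. By the renewal theorem, $\E R_i/c_\sigma$ has a limit as $s_i/c_\sigma\to\infty$. Hence, given the state and uniformly in it:
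\begin{itemize}
\item[(N1)] each $\xi_i/\sigma$ is asymptotically standard Gaussian and has bounded moments;
\item[(N2)] $\E\xi_0=0$, while $\E\xi_i$ and $\E[\xi_i;I\ge i]$ are $O(\sigma^2)$;
\item[(N3)] if $x_1\ge\delta$ for a fixed $\delta>0$, then $\E\xi_1=b_\sigma+o(\sigma^2)$, where $b_\sigma=O(\sigma^2)$ does not depend on the state.
\end{itemize}
Different noises of one step need not be independent. We shall also use
\[
\omega(X)=\max_i(-x_i)_+,\qquad d(X)=\min_i\big(\min(x_i,1-x_i)\big)_+ .
\]
If $\Xi<d$, the step is regular and the ISI exceeds $1$.

Put $\delta_0=(1-\theta)/(2n)$ and call a state \emph{good} if $\omega\le\delta_0$. Since $n(1-\delta_0)>\Delta$, a good state has $k\le n$. In a stationary regime $\E I=1$, because a step changes $k$ by $1-I\le1$. So an ISI is shorter than $1-y$ with probability at most $\sum_i\Pr(I\ge i,\,W_i<1-y)=2\Pr(W<1-y)$. If $\omega>y$, where $y\le\delta_0$, then one of the last $n$ ISIs is shorter than $1-y$. Therefore
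\begin{equation}\label{omega}
\Pr(\omega>y)\le C_q(\sigma/y)^q,\qquad 0<y\le\delta_0,\quad\text{for every }q .
\end{equation}
In particular, states that are not good have probability smaller than any power of $\sigma$.

\section{Results}

\subsection{The limit distribution of ISIs}

Let
\[
\Omega_k=\{x\in(0,1)^k:\ x_1+\dots+x_k=L-k\},\qquad L/2<k\le n .
\]
Without noise, a step merely rotates the coordinates of a point of $\Omega_k$. Thus every such point is a periodic spike pattern with $k$ spikes per period $L$. Noise selects among these patterns as follows.

\begin{theorem}\label{main}
Assume (A1) and (A2), and let $\Delta>1$ be a fixed non-integer. For each $\sigma$ take any stationary regime. As $\sigma\to0$, the state converges in law to the uniform distribution on $\Omega_n$. Any fixed number of consecutive ISIs converge, in law and with all moments, to the initial terms of the $n$-periodic sequence
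\[
1+\theta U_1,\ \dots,\ 1+\theta U_n,\ 1+\theta U_1,\ \dots,
\]
where $U$ is uniform on the simplex $\{U_i\ge0,\ U_1+\dots+U_n=1\}$.
\end{theorem}

The limit law of one ISI therefore has the density, mean and coefficient of variation
\begin{equation}\label{pdf}
p(t)=\frac{(n-1)(1+\theta-t)^{n-2}}{\theta^{\,n-1}}\quad(1<t<1+\theta),\qquad
\langle t\rangle=\frac Ln,\qquad \mathrm{CV}=\frac\theta L\sqrt{\frac{n-1}{n+1}} .
\end{equation}
The serial correlation coefficient tends to $1$ at lags divisible by $n$, and to $-1/(n-1)$ at the other lags.

The mechanism is the following. The gaps diffuse until one of them shrinks to $1$. It is then absorbed by its left neighbour, and soon splits off at the other end of that neighbour. In this way the unit gap travels many times around the circle, and takes a small push from each gap it passes. In the limit all gaps are pushed equally, which leads to the uniform law. The next two subsections make this precise.

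\subsection{The limit balance equation}

Call a function $f$ of sequences $(x_1,\dots,x_k)$, $1\le k\le n+1$, \emph{admissible} if it is $C^3$ and $1$-periodic in each entry, is invariant under cyclic rotations, and does not change when a zero entry is deleted. Put $f=0$ on longer sequences. Let $D=\partial_1-\partial_2$, with $Df=0$ for $k=1$.

\begin{lemma}\label{drift}
For an admissible $f$, uniformly over good states,
\begin{equation}\label{rough}
\E[f(X')-f(X)\mid X]=-\E[P\mid X]\,Df(X)+O(\sigma^2+\omega^2).
\end{equation}
If $d(X)\ge\delta$ for a fixed $\delta>0$, the left side equals $b_\sigma Df+\frac12\sigma^2D^2f+o(\sigma^2)$.
\end{lemma}

\begin{proof}
Modulo integers and rotation, a split turns $(0,x_1,x_2,\dots)$ into $(\xi_0,x_1-\xi_0,x_2,\dots)$. It changes $f$ by $\xi_0Df(0,x_1,\dots)+O(\xi_0^2)$. Since $f(t,0,\dots)=f(0,t,\dots)$, the coefficient vanishes at integer $x_1$, so it is $O(|x_1-1|)$. Since $\E\xi_0=0$, we have $|x_1-1|\,|\E[\xi_0;\xi_0<x_1-1]|\le\sigma^2$. Thus splits contribute $O(\sigma^2)$.

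Any other step is a succession of transfers, one for each $1\le i<k$ with $I\ge i$. Transfer $i$ acts on the sequence $(x_1+\dots+x_i,x_{i+1},\dots)$. It moves the amount
\[
\min(\xi_i,x_{i+1})=\xi_i-(\xi_i-x_{i+1})_+
\]
from the second entry to the first, and deletes the second entry if it has become zero. The amount is at most $\Xi+\omega$ in modulus. The change of $f$ is this amount times $D_i=Df(x_1+\dots+x_i,x_{i+1},\dots)$, up to $O(\Xi^2+\omega^2)$. The coefficient $D_i$ is determined by $X$, so the terms $\xi_iD_i$ contribute $O(\sigma^2)$ by (N2). If gap $i+1$ is absorbed, then $x_2,\dots,x_{i+1}$ are $O(\Xi+\omega)$, and deletion of zeros gives $D_i=Df(X)+O(\Xi+\omega)$. This proves (\ref{rough}).

For $d\ge\delta$, the step is regular except with probability $O(\sigma^3)$. Taylor's formula, (N1) and (N3) give the second claim.
\end{proof}

The next lemma says that the chain does not stick near the boundaries of the sets $\Omega_k$. It is proved in Appendix~\ref{appA}.

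\begin{lemma}\label{layer}
In a stationary regime, $\Pr(d\le r)\le C(r+\sigma)$ for all $r\ge0$, and $\E[P;X\text{ good}]\le C\sigma^2$.
\end{lemma}

A \emph{collision} is a step from a state with $n$ gaps in which the second gap is absorbed. For such a state put $v=(x_1,x_3,\dots,x_n)$ and $Sv=(v_{n-1},v_1,\dots,v_{n-2})$. The following lemma, proved in Appendix~\ref{appB}, expresses the equality of pushes. It is stated at an arbitrary scale $\varepsilon$ for use in Sect.~\ref{count}.

\begin{lemma}\label{equal}
Fix $a,B>0$. Let $\varepsilon\le1$ and $\varepsilon/\sigma\to\infty$, and put $h=\sigma^{3/4}\varepsilon^{1/4}$ and $N=\lfloor B\varepsilon^2/\sigma^2\rfloor$. Start from any state with $\omega\le\sqrt{\sigma\varepsilon}$. Make $N$ steps, but stop before the first step with $\Xi>h$. Call a collision \emph{clean} if all $v_l\ge a\varepsilon$. Uniformly in the initial state:
\begin{enumerate}
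\item[(i)] The number of clean collisions has mean $O(\varepsilon/\sigma)$, and their total push has mean $O(\varepsilon)$.
\item[(ii)] Let $g$ be $O(1)$, have Lipschitz constant $O(1/\varepsilon)$, and vanish unless all $v_l\ge a\varepsilon$. Then the largest modulus of the partial sums of $P\,(g(v)-g(Sv))$ over successive collisions has mean $o(\varepsilon)$.
\end{enumerate}
\end{lemma}

Until this run stops, all new ISIs are at least $1-h$ and all states are good. By (N1), it stops early with probability smaller than any power of $\sigma/\varepsilon$.

The good states form a compact set. By Lemma~\ref{layer}, any sequence $\sigma\to0$ has a subsequence along which the stationary law converges to a probability measure $\pi$, and the measures $\sigma^{-2}\E[P;X\in\cdot\,,X\text{ good}]$ converge to a finite measure $\mu$. These limits have the following properties.
\begin{itemize}
\item By Lemma~\ref{layer}, $\pi$ is carried by $\bigcup_k\Omega_k$. It is invariant under rotations, because a step is regular with probability tending to $1$.
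\item By (N1) and (\ref{omega}), $\mu$ is carried by states with $x_2=0$ and all $x_i\ge0$.
\item Let $\Phi_k$ be the face of $\Omega_k$ on which $x_2=0$ and the other excesses lie in $(0,1)$. The restriction of $\mu$ to $\Phi_n$ is invariant under $S$. Indeed, apply Lemma~\ref{equal}(ii) with $\varepsilon=B=1$ to the stationary chain. The mean of the whole sum tends to $\int(g-g\circ S)\,d\mu$, since early stopping and the event $\omega(X_0)>\sqrt\sigma$ contribute $o(1)$ by the Cauchy--Schwarz inequality.
\end{itemize}

Now average Lemma~\ref{drift} over the stationary law, using (\ref{rough}) where $d<\delta$ and the second formula elsewhere. By Lemma~\ref{layer} and (\ref{omega}), the error from $\{d<\delta\}$ is $O(\sigma^2\sqrt{\delta+\sigma})$. Divide by $\sigma^2$, let $\sigma\to0$, and then let $\delta\to0$. The term with $b_\sigma$ disappears, because $\int Df\,d\pi=0$ by rotation invariance. We obtain
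\begin{equation}\label{bar}
\frac12\int D^2f\,d\pi=\int Df\,d\mu\qquad\text{for all admissible }f .
\end{equation}
On $\Omega_k$, rotation invariance allows us to replace $D^2$ by $\A/k$, where
\[
\A=\sum_{i\bmod k}(\partial_i-\partial_{i+1})^2 .
\]
This operator is elliptic on the hyperplane containing $\Omega_k$.

\subsection{Solution of the balance equation}

We need localized admissible functions. Let $\beta\ge0$ be smooth and $1$-periodic, equal to $1$ near the integers and supported close to them. Let $F(v,w)$, with $v,w\in\mathbb R^r$, be $C^3$ and vanish unless $v$ lies in a sufficiently small ball around a point $v^*\in(0,1)^r$. Put
\[
[F](x)=\sum F(v,w)\prod_{l\text{ unmarked}}\beta(x_l).
\]
The sum runs over all ways of marking $r$ entries and numbering them in cyclic order. Here $v_j$ is the fractional part of the $j$th marked entry. The number $w_j$ is the sum of the signed distances to the nearest integer of the unmarked entries between marks $j$ and $j+1$. The function $[F]$ is admissible.

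We shall choose $v^*$ so that $L-\sum(1+v_j^*)$ equals $0$, $1$ or $2$. Since the gaps add up to $L$, a state on which $[F]\ne0$ has exactly that many \emph{spare units} of length. They lie in unmarked gaps, or in marked gaps longer than $2$.

\paragraph{Step 1: the interior.}
Take $r=k$ and $v^*\in\Omega_k$. There are no spare units, and (\ref{bar}) gives $\int_{\Omega_k}\A F\,d\pi=0$. By Weyl's lemma, $\pi$ has a real-analytic density on each $\Omega_k$, annihilated by $\A$. Denote the density on $\Omega_n$ by $\rho$. On $\Omega_n$ and on $\Phi_n$, Lebesgue measure is normalized by omitting one of the nonzero coordinates. On $\Phi_n$ we denote it by $\ell$.

\paragraph{Step 2: $\rho$ is constant.}
Take $r=n-1$ and $\sum v_j^*=\theta$, and put $u=\theta-\sum v_j$. There are $r$ places for the small gap. Accordingly, for $u>0$ define
\[
\rho_j(v)=\rho(v_1,\dots,v_j,u,v_{j+1},\dots,v_r),\qquad j=1,\dots,r .
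\]
In these coordinates, with indices modulo $r$, the operator $\A$ and its conormal derivative at $u=0$ are
\[
\A_j=\partial_j^2+\partial_{j+1}^2+\sum_{l\ne j}(\partial_l-\partial_{l+1})^2,\qquad N_j=\partial_j+\partial_{j+1}.
\]
Let $f_1,\dots,f_r$ be smooth, supported near $v^*$, and equal to one another at $u=0$. Write $f_j=\chi+u\chi_j$ and use (\ref{bar}) with $F=\chi(v)+\sum w_j\chi_j(v)$. The invariance of $\pi$ under rotations and of $\mu$ under $S$ gives
\begin{equation}\label{local}
\sum_j\int_{u>0}\rho_j\,\A_jf_j\,dv=2\sum_j\int\partial_jf_j\,d\mu=\sum_j\int N_jf_j\,d\mu .
\end{equation}
For the last equality, note that the terms $(\partial_{j+1}-\partial_j)f_j$ are tangential derivatives of the common boundary value, so their sum is zero.

Mollify the $\rho_j$ and $\mu$ in the directions parallel to $u=0$. Identity (\ref{local}) has constant coefficients, so it is preserved in a smaller ball. All tangential derivatives of the mollified $\rho_j$ are integrable in $u$. Integrating $\A_j\rho_j=0$ twice in $u$, and repeating, shows that these functions are smooth up to $u=0$. By Green's formula, (\ref{local}) then says that all $\rho_j$ have the same boundary value, namely the density of the mollified $\mu$, and that $\sum_jN_j\rho_j=0$ on the boundary. If $\Gamma_j$ is the bilinear form in the gradients associated with $\A_j$, it follows that
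\begin{equation}\label{weak}
\sum_j\int_{u>0}\Gamma_j(\rho_j,f_j)\,dv=0
\end{equation}
for all $f_j\in H^1$ that are supported near $v^*$ and have equal traces.

Put $f_j=\vartheta^{2q}\rho_j$, where $\vartheta$ is a smooth cutoff and $q$ is large. Then (\ref{weak}) and the H\"older and Sobolev inequalities give
\[
\|\vartheta^q\rho\|_{H^1}\le C\|\vartheta^{q-1}\rho\|_{L^2}\le C\|\vartheta^q\rho\|_{H^1}^{1-1/q}\|\rho\|_{L^1}^{1/q},
\]
where the norms are summed over $j$. The resulting $H^1$ bound does not depend on the mollifier. Hence the original $\rho_j$ are in $H^1$ near $v^*$, have equal traces, and satisfy (\ref{weak}).

Call a function on $\Omega_n$ \emph{glued} if it is rotation invariant and its trace on $\Phi_n$ is invariant under $S$. We have shown that $\rho$ is glued. Call a boundary point a \emph{corner} if at least two of its coordinates vanish. Use a partition of unity built from the glued cutoffs $[\vartheta]$ and from rotation invariant interior cutoffs. Then (\ref{weak}) and Step 1 give $\int_{\Omega_n}\Gamma(\rho,f)=0$ for every glued $f\in H^1$ that vanishes near the corners. Here $\Gamma$ is the form associated with $\A$. For $f=\chi^2/(1+\rho)$ this yields
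\[
\int_{\Omega_n}\chi^2\,\frac{\Gamma(\rho,\rho)}{(1+\rho)^2}\le4\int_{\Omega_n}\Gamma(\chi,\chi).
\]
Let $y$ be the second smallest coordinate. Take $\chi=0$ for $y\le\delta^2$, $\chi=1$ for $y\ge\delta$, and $\chi$ linear in $\ln y$ in between. This function is symmetric, hence glued. The set $\{y\le t\}$ has volume $O(t^2)$, so the right side is $O(1/\ln(1/\delta))$. Letting $\delta\to0$ shows that $\rho$ is a constant. By (\ref{local}), $\mu=\rho\,\ell$ on $\Phi_n$.

\paragraph{Step 3: patterns with fewer spikes have no weight.}
Lebesgue measure on $\Omega_n$ and $\ell$ themselves satisfy (\ref{bar}). Indeed, integrate along the direction of $D$ and rotate the face $x_1=0$ onto $\Phi_n$. This gives
\[
\int_{\Omega_n}D^2f=\int(\partial_1-2\partial_2+\partial_3)f\,d\ell=2\int Df\,d\ell ,
\]
because $\int(\partial_3-\partial_1)f\,d\ell=0$ by deletion of the zero and cyclic symmetry. So (\ref{bar}) also holds for the nonnegative measures $\pi'$ and $\mu'$ obtained by removing $\Omega_n$ and $\Phi_n$ from $\pi$ and $\mu$.

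We prove $\pi'(\Omega_k)=\mu'(\Phi_k)=0$ by downward induction from $k=n$. Let $L/2<k<n$, and assume the claim for $k+1$. Choose $v^*\in(0,1)^{k-1}$ with $\sum v_j^*=L-k-1$. For a small $\delta>0$ put
\[
V=L-k-1-\sum v_j,\qquad H=V+\delta-|v-v^*|^2 .
\]
Let $F(v)$ be $H_+^4$, cut off smoothly outside the ball $|v-v^*|\le2\sqrt\delta$. The cutoff has no effect where $V\le0$. There are two spare units.

For a state in the carrier of $\pi'$, the spare units form either one gap $2+V$ with $V<0$, or two gaps near $1$. The second case lies in $\Omega_{k+1}$ and has no weight. In the first case the state is in $\Omega_k$ and $H\le\delta$. Where $H>0$ we then have, for small $\delta$,
\[
\A F=12H^2\,\Gamma(H,H)+4H^3\A H>0 .
\]
For a state in the carrier of $\mu'$, one spare unit is the gap with $x_2=0$. The other lies in a marked gap, so that $V=0$, or is a separate gap of excess $V\ge0$. The case $V>0$ lies in $\Phi_{k+1}$ and has no weight. At $V=0$, each term of $D[F]$ is zero or equals $\partial_jF=-4H_+^3\,(1+2(v_j-v_j^*))\le0$.

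Thus the left side of (\ref{bar}) is nonnegative and the right side is nonpositive. So $\pi$ vanishes on the nonempty open subset $\{V<0<H\}$ of $\Omega_k$. Its density is analytic and $\Omega_k$ is connected, hence $\pi(\Omega_k)=0$.

Next take $r=k-1$, $\sum v_j^*=L-k$ and $F=\chi(v)\sum w_j$, with $\chi\ge0$. There is one spare unit, so the left side of (\ref{bar}) involves only $\Omega_k$ and is zero. On $\Phi_k$ we have $D[F]\le-\chi(v)$. Hence $\mu(\Phi_k)=0$, which completes the induction.

\paragraph{Conclusion.}
Every limit $\pi$ is the uniform probability measure on $\Omega_n$. Any fixed number of steps are regular with probability tending to $1$, and a regular step produces the ISI $1+x_1+\xi_1$. This gives the limit of the ISI sequence. The moments converge because an ISI is at most $\Delta+T_k$. Theorem~\ref{main} is proved.\qed

\subsection{Divergence of the Fano factor}\label{count}

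Let $\mathcal N(t)$ be the number of spikes of the time-stationary train in a window of length $t$, and let $\FF(t)=\operatorname{Var}\mathcal N(t)/\E\mathcal N(t)$. Without feedback, the Fano factor in long windows is $\sigma^2$.

\begin{theorem}\label{fano}
Assume (A1) and (A2), and let $\Delta>2$ be a fixed non-integer. There is $t_0$ such that for every $\nu>0$, all sufficiently small $\sigma$ and every stationary regime,
\[
\FF(t)\ge\sigma^{1+\nu}\,t\qquad\text{for }t_0\le t\le\sigma^{-2}.
\]
In particular, $\FF(\sigma^{-2})\ge\sigma^{-1+\nu}$.
\end{theorem}

\begin{proof}
We bound from below the probability of passing from $\Omega_n$ to $\Omega_{n-1}$ through a corner, where two unit gaps merge.

Call a state \emph{full} if it has $n$ gaps, or $n-1$ gaps of which one exceeds $2$. In the latter case remove a unit from that gap and count it as a gap of zero excess. A full state then has $n$ excesses with sum $\theta$. We consider full states in which $n-2$ \emph{large} excesses are close to $\theta/(n-2)$, and the other two, $y_1$ and $y_2$, are small. Put
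\[
Q=\begin{cases}y_1^2+y_1y_2+y_2^2&\text{if the two small gaps are adjacent,}\\ y_1^2+y_2^2&\text{otherwise.}\end{cases}
\]
The two expressions agree when $y_1y_2=0$, so $f=\ln Q$ has the symmetries of an admissible function. On functions of $(y_1,y_2)$ the operator $\A$ acts as $2(\partial_1^2-\partial_1\partial_2+\partial_2^2)$ in the first case and as $2(\partial_1^2+\partial_2^2)$ in the second. In both cases $\A f=0$.

\emph{Approaching the corner.} Fix $a\in(0,1/4)$. We claim that there are $K$ and $M$ with the following property. Let $K\sigma\le\varepsilon\le1/K$, $Q=\varepsilon^2$ and $\omega\le\sqrt{\sigma\varepsilon}$. Then, with probability at least $1/(2\ln(4/a))$, the chain reaches a state of the same kind with a scale $\varepsilon'\in[a\varepsilon/2,a\varepsilon]$. It does so within $M\varepsilon^2/\sigma^2$ steps, and the large excesses move by at most $M\varepsilon$.

It suffices to consider sequences with $\varepsilon\to0$ and $\varepsilon/\sigma\to\infty$. Take $h$ and $N$ from Lemma~\ref{equal}. Let $\tau$ be the first time at which $\sqrt Q\notin(a\varepsilon,2\varepsilon)$, or $N$ steps have been made. Stop also after a step with $\Xi>h$, or if a large excess leaves a fixed neighbourhood of $\theta/(n-2)$.

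Before $\tau$ we have $\max(y_1,y_2)\ge a\varepsilon/2$. So the states remain full, and all collisions are clean for Lemma~\ref{equal} applied with $a/4$. The large excesses change by sums of noises and pushes. By (N2) and part (i) of that lemma, their maximal displacement has mean $O(\varepsilon)$. Hence the two additional reasons for stopping have probability $o(1)$, and we work on the complementary event. After the first $n$ steps $\omega\le h$, which gives the required bound on $\omega$ at the new scale.

The derivatives of $f$ of order $j$ are $O(\varepsilon^{-j})$. By the decomposition in the proof of Lemma~\ref{drift}, a step changes $f$ by
\[
(\text{terms linear in the noises})-P\,Df+\tfrac12\xi_1^2\,D^2f\,\mathbf 1_{k=n}+\text{error}.
\]
We sum each part up to $\tau$.
\begin{enumerate}
\item The error is $O(h^3/\varepsilon^3)$ for a regular step with $n$ gaps. For the other steps it is $O(h^2/\varepsilon^2)$, or $o(1)$ during the first $n$ steps. There are at most $n$ such other steps per collision, plus $n$ at the start. So the total error tends to zero in probability.
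\item By (N1), replacing $\xi_1^2$ by $\sigma^2$ changes the sum by $o(1)$ in probability. Over $n$ consecutive regular steps, the values of $D^2f$ add up to $\A f+O(h/\varepsilon^3)=o(\varepsilon^{-2})$. The number of remaining steps has mean $o(N)$. So the quadratic part tends to zero.
\item At a collision, differentiation of $\ln Q$ gives $Df=1/v_1-1/v_2+o(1/\varepsilon)$. Apply Lemma~\ref{equal}(ii) to $g=\varepsilon/v_2$, cut off where some $v_l<a\varepsilon/2$. Together with part (i), it shows that the push part tends to zero.
\item By (N1) and (N2), the linear terms form a martingale bounded in $L^2$, plus a drift $O(N\sigma^2/\varepsilon)=o(1)$.
\end{enumerate}
The increment of $f$ is bounded on our event, so its mean tends to zero. Let $p$ be the probability of the exit downwards, and $p'$ that of no exit in $N$ steps. Then
\[
(p+p')\ln(a/2)+(1-p-p')\ln2\le o(1),\qquad\text{that is,}\qquad p+p'\ge\frac{\ln2}{\ln(4/a)}-o(1).
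\]

The sum $y_1+y_2$ stays below $3\varepsilon$. Its increment consists of a martingale, a drift $o(\varepsilon)$, and the nonnegative pushes taken from large gaps. In every $n$ consecutive regular steps with $n$ gaps, the martingale gains conditional variance at least $\sigma^2/2$. The martingale central limit theorem \cite{HH} gives $p'\le C/\sqrt B+o(1)$. Choosing $B$, and then $M$, large proves the claim.

\emph{Merging the two gaps.} Suppose now that $\sqrt Q$ and $\omega$ are $O(\sigma)$. For a bounded number of steps we may prescribe one noise per step, as explained at the start of Appendix~\ref{appA}. First let a spare unit that sits inside a gap split off, preventing absorptions by negative $\xi_1$. Then move one small gap to the left by forced absorptions, each followed by a split. Protect the other small gap by a negative $\xi_1$ whenever it is in second place. When the two are adjacent, let the left one absorb the right one. When the merged gap comes to second place, shorten it by a positive $\xi_1$. For any fixed $K'$ we thus reach, with probability at least $c$, a state of $\Omega_{n-1}$ with a gap $2-\varepsilon$, where $K'\sigma\le\varepsilon\le C\sigma$.

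\emph{Leaving the boundary.} Let the state be in $\Omega_{n-1}$, with one gap $2-\varepsilon$ and the other excesses large. While that gap is below $2-\varepsilon/2$ and $\Xi\le h$, all steps are regular. If $\varepsilon\to0$ and $\varepsilon/\sigma\to\infty$, the displacements of the gaps, in units $\varepsilon$ and on the time scale $\varepsilon^2/\sigma^2$, converge to a driftless Brownian motion. So, for $K'\sigma\le\varepsilon\le1/K'$ with $K'$ large, the deficit grows from $\varepsilon$ to a value in $[\varepsilon/a,2\varepsilon/a]$ with probability at least $a/4$. After enlarging $M$, this takes at most $M\varepsilon^2/\sigma^2$ steps and moves the other gaps by at most $M\varepsilon$.

\emph{Combining the stages.} Fix a small $\varepsilon_0$. By Theorem~\ref{main}, with probability at least $c$ the stationary state is in $\Omega_n$, with $\varepsilon_0/2<\sqrt Q<\varepsilon_0$ and with the large excesses within $2\varepsilon_0$ of $\theta/(n-2)$. Repeat the first stage until $\sqrt Q<K\sigma$, merge the gaps, and repeat the last stage until the deficit exceeds $\varepsilon_0$. Each stage is repeated at most $J=1+\ln(1/\sigma)/\ln(1/a)$ times. The scales change geometrically. Hence the large excesses move by $O(\varepsilon_0)$ in total, and the whole passage takes $O(\sigma^{-2})$ steps.

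The chain is now in a fixed compact subset of $\Omega_{n-1}$. On compact subsets of any $\Omega_k$, by (N1) and (N3), the gaps converge on the time scale $\sigma^{-2}$ to a Brownian motion. So for any fixed $C'$, with probability at least $c$ the next $C'\sigma^{-2}$ steps are regular, stay in $\Omega_{n-1}$, and have $\Xi\le\sigma^{3/4}$.

Let $E_k$ be the event that the first $\lceil2\sigma^{-2}\rceil$ steps are regular, stay in $\Omega_k$, and have $\Xi\le\sigma^{3/4}$. By stationarity, for $a$ small enough and then $\sigma$ small enough,
\[
\Pr(E_{n-1})\ge c\left(\frac a{8\ln(4/a)}\right)^J\ge\sigma^{1+\nu/2},\qquad \Pr(E_n)\ge c .
\]
Seen from its last spike before time $0$, the time-stationary train has the same law weighted by the length of the first ISI. So these bounds persist up to constant factors.

On $E_k$, any $k$ consecutive ISIs add up to $L+o(1)$, and thus $\mathcal N(t)=(k/L+o(1))\,t+O(1)$ for $t\le\sigma^{-2}$. For $t\ge t_0$ the counts on $E_n$ and on $E_{n-1}$ differ by at least $t/(2L)$. Hence $\operatorname{Var}\mathcal N(t)\ge c\,\sigma^{1+\nu/2}t^2$, while $\E\mathcal N(t)\le Ct$.
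\end{proof}

\subsection{An exactly solvable check}\label{exact}

Consider a neuron that is refractory for one time unit after every reset, and then fires at the first impulse of a Poisson stream of intensity $\lambda$. Its noise is exponential, so it is not covered by (A1). Its stationary state is a gas of hard rods on a circle. Related Gibbs descriptions are known in discrete time \cite{Dhar,Herz,HMM}.

\begin{proposition}
For all $\lambda,\Delta>0$, the stationary law of this neuron has density $\lambda^{k-1}/Z$ on each set $\{x_i\ge0,\ x_1+\dots+x_k=L-k\}$, where $Z=\sum_{1\le k<L}\lambda^{k-1}(L-k)^{k-1}/(k-1)!$.
\end{proposition}

\begin{proof}
Take a state with $k\ge2$ gaps, the last of which is $t$. It determines the $k-1$ impulses that have survived from the preceding state. That state also contained $I\ge0$ impulses with times-to-live in $(0,t-1)$, at mutual distances of at least $1$, and had weight $\lambda^{k-2+I}$. The transition density is $\lambda e^{-\lambda m}$. Here $m$ is the measure of those $y\in(0,t-1)$ for which $(y,y+1)$ contains none of the $I$ impulses.

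Now $\lambda^Ie^{-\lambda m}$ is the probability density of a Poisson process with dead time $1$, run backwards from $t-1$ to $0$. Integrating it and summing over $I$ gives $1$. So the incoming weight is $\lambda^{k-1}$, as required. The balance at $k=1$ follows from conservation of mass, and uniqueness from Doeblin's criterion.
\end{proof}

For non-integer $\Delta>1$, this law tends to the uniform law on $\Omega_n$ as $\lambda\to\infty$, in agreement with Theorem~\ref{main}. The states with $n-1$ gaps have weight of order $1/\lambda$, which is the noise amplitude. This matches the lower bound $\sigma^{1+o(1)}$ found in the proof of Theorem~\ref{fano}.

\section{Discussion}

The capacity of the feedback line changes the output qualitatively. With the one-impulse line of \cite{SV}, a noiseless neuron has a single pattern, consisting of $n-1$ intervals equal to $1$ and one interval equal to $1+\theta$. With an unrestricted line it has a continuum of patterns. Weak noise selects the largest possible number of spikes per period, and makes all their arrangements equally likely. The law (\ref{pdf}) contains no parameter except the delay in units of the mean feedback-free ISI.

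Rare switching between two firing rates is a known source of large Fano factors \cite{Kullmann}. In Theorem~\ref{fano} the second rate is created by the delay alone. It appears for every neuron that satisfies (A1) and (A2), and for every non-integer $\Delta>2$, without any tuning.

The results have limits. They assume an instantaneous and complete reset. They need a delay longer than the mean ISI, which is more natural for long recurrent loops than for the short autapses of cortical interneurons. Integer delays, and delays that grow as $\sigma\to0$, are not treated. Theorem~\ref{fano} is a lower bound for windows up to $\sigma^{-2}$. We have not proved a matching upper bound, or a bound for $t\to\infty$.

\appendix

\section{The boundary layer: proof of Lemma~\ref{layer}}\label{appA}

\paragraph{Prescribing noises.}
From a good state, require one chosen noise to lie in a given interval of length $\sigma$ at distance $O(\sigma)$ from zero. By (N1) this has probability at least $c$. It still does if we also require $\Xi\le C\sigma$ with $C$ large. Hence any such prescription over a bounded number of steps is realized with probability bounded below.

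\paragraph{A layer of width $K\sigma$.}
Apply (\ref{rough}) to $f=\sum_i\sin2\pi x_i$. When $P>0$ we have $|x_2|\le\Xi+\omega$, so $Df=-4\pi\sin^2\pi x_1+O(\Xi+\omega)$. Stationarity and (\ref{omega}) give
\begin{equation}\label{sine}
\E[P\sin^2\pi x_1;\,X\text{ good}]\le C\sigma^2 .
\end{equation}

Fix $K$ and start from a state with $d\le K\sigma$ and $\omega\le K\sigma$. Since the gaps add up to $L$, some gap $G$ is at distance at least $\min(\theta,1-\theta)/n$ from the integers. During a bounded number of steps with $\Xi=O(\sigma)$, this gap is not absorbed, and its fractional part changes by $O(\sigma)$.

Some gap is either $1+O(\sigma)$ or at least $2-O(\sigma)$. Call it \emph{active}, and prescribe the noises as follows.
\begin{itemize}
\item If the active gap is at least $2-O(\sigma)$, make it split when it comes to first place. The newborn gap becomes active.
\item If the active gap is $1+O(\sigma)$ and stands in place $i+1\ge2$, prescribe $\xi_i\ge x_{i+1}+\sigma$. When it is absorbed, the push is at least $\sigma$, and the absorbing gap becomes active.
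\end{itemize}
Each of these events occurs after a bounded number of steps. At each absorption of the active gap, either $G$ is the absorbing gap, or the arc from $G$ rightwards to the active gap shortens by at least $1-O(\sigma)$. So after a bounded number of steps $G$ absorbs the active gap, and then $P\sin^2\pi x_1\ge c\sigma$. By (\ref{sine}) and stationarity,
\begin{equation}\label{thin}
\Pr(d\le K\sigma,\ \omega\le K\sigma)\le C_K\sigma .
\end{equation}

\paragraph{Wider layers.}
Put $\alpha=\E\min(1,(\sigma/d)^3)$. The constants $C$ below do not depend on $K$. By (N1), a step fails to be regular with probability at most $C\alpha$, and $\E[\Xi;\Xi\ge d,\,X\text{ good}]\le C\sigma\alpha$. An ISI falls short of $1$ by at most $\Xi\mathbf 1_{\Xi\ge d}$. From a good state, $P\le n(\Xi+\omega)\mathbf 1_{\Xi\ge d}$. Therefore
\begin{equation}\label{om2}
\E\,\omega+\E[P;X\text{ good}]\le C\sigma(\sigma+\alpha).
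\end{equation}

For $\sigma\le r\le1/8$ choose a smooth $1$-periodic $\psi$ with $\psi(0)=0$, $|\psi'|\le C$ and $\psi''\ge-C$, such that $\psi''\ge1/r$ within $2r$ of the integers. Let $f=\sum_i\psi(x_i)$. For a good state with $k\ge2$, put
\[
\Lambda=\psi(x_1+\xi_1)-\psi(x_1)+\psi(x_2-\xi_1)-\psi(x_2),
\]
and put $\Lambda=0$ otherwise. Let $G_r$ be the set of good states with $k\ge2$ in which $x_1$ or $x_2$ is within $r$ of an integer. By (N1) and (N2),
\[
\E[\Lambda\mid X]\ge c\,\sigma^2r^{-1}\mathbf 1_{G_r}-C\sigma^2 .
\]
From a good state, the actual change of $f$ differs from $\Lambda$ by at most $C(\Xi+\omega)\mathbf 1_{\Xi\ge d}$. Stationarity and (\ref{om2}) give $\Pr(G_r)\le Cr(1+\alpha/\sigma)$.

A gap in place $j\ge3$ comes to second place unchanged after $j-2$ regular steps. Hence $\Pr(d\le r)\le n\Pr(G_r)+C\alpha$, and so
\begin{equation}\label{wide}
\Pr(d\le r)\le Cr(1+\alpha/\sigma),\qquad r\ge\sigma .
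\end{equation}
For $r>1/8$ this bound is trivial.

Sum (\ref{wide}) over the layers $2^jK\sigma<d\le2^{j+1}K\sigma$, and use (\ref{thin}) and (\ref{om2}). This gives
\[
\alpha\le C_K\sigma+\frac{\E\,\omega}{K\sigma}+\frac{C(\sigma+\alpha)}{K^2}\le C_K\sigma+\frac{C(\sigma+\alpha)}K .
\]
For large $K$ we conclude that $\alpha=O(\sigma)$. Now (\ref{om2}) and (\ref{wide}) prove the lemma.\qed

\section{Equality of pushes: proof of Lemma~\ref{equal}}\label{appB}

We may assume $a<1-\theta$. At a clean collision, call the $n-1$ gaps listed in $v$ \emph{large}, and follow them as the list rotates. An \emph{episode} begins with this collision. It ends after $N$ steps, or when a large excess has changed by $a\varepsilon/4$, or at a step with $\Xi>h$, whichever is first. Its \emph{horizon} is defined in the same way, with $2N$ and $a\varepsilon/2$. The next clean collision after the end begins a new episode.

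\paragraph{Size and number of episodes.}
Before the horizon, the state consists of the large gaps and one spare unit. The unit either forms a gap $1+z$, or sits inside a large gap. In the latter case we put $z=0$ and do not count the unit in the excess. It splits off as soon as that gap comes to first place.

By (\ref{step}), each large excess changes by a signed sum of noises minus the pushes of its collisions. The variable $z$ changes by a signed sum of noises plus all the pushes. By (N1), (N2) and Doob's inequality, the maximum of any such noise sum over $m$ steps has $L^2$ norm $O(\sigma\sqrt m+\sigma^2m)$. Since $z=0$ after every collision, the same bound holds for the total push after the first collision. The first push is at most $h+\sqrt{\sigma\varepsilon}=o(\varepsilon)$.

Thus the total push before the horizon has mean $O(\varepsilon)$. Also, with conditional probability at least $1/2$, an episode lasts $c\varepsilon^2/\sigma^2$ steps or ends at a step with $\Xi>h$. So the mean number of episodes begun during the run is bounded. It suffices to prove (i) and (ii) for one episode, conditionally on its start.

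\paragraph{The next push.}
Condition on the past up to and including a collision of the episode, with vector $v$. Let $P^+$ and $v^+$ be the push and the vector of the next collision. If there is none before the horizon, put $P^+=0$ and $v^+=Sv$.

The gap $1+z$ comes to second place at least once every $2n$ steps. Let $z_0=0$, and let $z_j$ be its excess after the $j$th such step. Then
\[
z_{j+1}=z_j+\xi'-\xi'',
\]
where $\xi'$ and $\xi''$ are noises of two different steps. The collision occurs when this expression first becomes negative, and the push is its modulus. The absorbing gap is the left neighbour of the previous absorbing gap.

By (N1), $z_j/\sigma$ converges to a centred Gaussian random walk, which becomes negative almost surely. Let $Y>0$ be its undershoot. With probability tending to $1$, the horizon is further away than any fixed number of steps. Hence, uniformly in the past,
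\begin{equation}\label{next}
P^+/\sigma\to Y\text{ in law},\qquad (v^+-Sv)/\varepsilon\to0\text{ in probability}.
\end{equation}

We also need a moment bound. Continue the walk beyond the horizon with independent Gaussian noises. Let $1\le m\le2h/\sigma+1$. From any $z_j\le m\sigma$, the walk becomes negative within $m^2$ of its steps with probability at least $c$. For bounded $m$ this follows from (N1). For large $m$ it follows from the martingale central limit theorem, since the accumulated drift is $O(\sigma^2m^2)=o(\sigma m)$. So the mean number of visits to $[0,m\sigma]$ before the collision is at most $Cm^2$.

By (N1), a step from $[(m-1)\sigma,m\sigma]$ contributes at most $C\sigma^2m^{-4}$ to the mean square of the push. A collision before the horizon requires $z_j\le2h$. Summing over $m$ gives $\E(P^+)^2\le C\sigma^2$. Together with (\ref{next}), this shows that $\E P^+=(\kappa+o(1))\sigma$, where $\kappa=\E Y>0$.

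\paragraph{Conclusion.}
The sum of $P^+$ over the collisions of the episode has mean $O(\varepsilon)$, and each term has conditional mean at least $\kappa\sigma/2$. Hence the number of collisions has mean $O(\varepsilon/\sigma)$. This proves (i).

For each collision put
\[
\zeta=P^+\big(g(v^+)-g(Sv^+)\big)-\kappa\sigma\big(g(Sv)-g(Sv^+)\big).
\]
By (\ref{next}) and the moment bound, $\zeta$ has conditional mean $o(\sigma)$ and conditional second moment $O(\sigma^2)$. By Doob's inequality, the largest modulus of the partial sums of $\zeta$ has mean $o(\sigma)\,O(\varepsilon/\sigma)+O(\sqrt{\sigma\varepsilon})=o(\varepsilon)$. The second term of $\zeta$ telescopes along the episode to $O(\sigma)$, and the first push is $o(\varepsilon)$. This proves (ii).\qed

\section{Models that satisfy the assumptions}\label{appC}

Let the input intervals be distributed as $c\,\eta^\circ$, where $\E\eta^\circ=1$ and $c\to0$. In each case below $\E T$ has a positive limit and $\sigma^2$ is of order $c$. So (A2) holds after the change of time unit, and only (A1) has to be checked.

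For the perfect integrator with threshold $\lceil1/c\rceil$, the time $T$ is a sum of $\lceil1/c\rceil$ independent intervals. Condition (A1) is the central limit theorem with moments.

For the binding neuron with the same threshold and a fixed memory time greater than $1$, the time $T$ equals that sum except with probability $O(c^q)$, for every $q$. In each block of $\lceil1/c\rceil$ inputs the neuron fires with conditional probability at least $1/2$. So $T$ has bounded moments, and the exceptional event does not affect (A1).

For the leaky integrate-and-fire neuron, let the impulses have height $cJ$, and let the relaxation time $\tau$ and the threshold $V_0<J\tau$ be fixed. Let $N_c(t)$ count the inputs, and put $Y_c(t)=(cN_c(t)-t)/\sqrt c$. Before firing, the voltage equals
\[
J\tau(1-e^{-t/\tau})+J\sqrt c\int_0^te^{-(t-u)/\tau}\,dY_c(u).
\]
The first term crosses $V_0$ with positive slope at some time $m$. The process $Y_c$ converges to a Brownian motion, and $Y^*=\sup_{t\le2m}|Y_c(t)|$ has bounded moments. After integration by parts, the integral is a continuous linear function of $Y_c$, bounded by $2Y^*$.

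Hence $(T-m)/\sqrt c$ has a nondegenerate Gaussian limit, and $|T-m|\le C\sqrt c\,Y^*$ except with probability $O(c^q)$. From any nonnegative voltage, the neuron fires within $\lceil2m/c\rceil$ inputs with probability at least $1/2$. So $T$ has bounded moments, and (A1) follows.

\begin{thebibliography}{99}
\bibitem{Bacci} A. Bacci, J. R. Huguenard, Enhancement of spike-timing precision by autaptic transmission in neocortical inhibitory interneurons, Neuron 49 (2006) 119.
\bibitem{VK} A. K. Vidybida, K. G. Kravchuk, Firing statistics of inhibitory neuron with delayed feedback. I. Output ISI probability density, arXiv:1107.3410.
\bibitem{VS} A. Vidybida, O. Shchur, Relation between firing statistics of spiking neuron with delayed fast inhibitory feedback and without feedback, Fluct. Noise Lett. 17 (2018) 1850005.
\bibitem{SV} O. Shchur, A. Vidybida, Distribution of interspike intervals of a neuron with inhibitory autapse stimulated with a renewal process, arXiv:2110.11161.
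\bibitem{Foss96} J. Foss, A. Longtin, B. Mensour, J. Milton, Multistability and delayed recurrent loops, Phys. Rev. Lett. 76 (1996) 708.
\bibitem{MaWu} J. Ma, J. Wu, Multistability in spiking neuron models of delayed recurrent inhibitory loops, Neural Comput. 19 (2007) 2124.
\bibitem{Klinshov15} V. Klinshov, L. L\"ucken, D. Shchapin, V. Nekorkin, S. Yanchuk, Multistable jittering in oscillators with pulsatile delayed feedback, Phys. Rev. Lett. 114 (2015) 178103.
\bibitem{Foss97} J. Foss, F. Moss, J. Milton, Noise, multistability, and delayed recurrent loops, Phys. Rev. E 55 (1997) 4536.
\bibitem{DHuys} O. D'Huys, T. J\"ungling, W. Kinzel, Stochastic switching in delay-coupled oscillators, arXiv:1409.0479.
\bibitem{Klinshov20} V. Klinshov, D. Shchapin, O. D'Huys, Mode hopping in oscillating systems with stochastic delays, arXiv:2006.08726.
\bibitem{SK} W. R. Softky, C. Koch, The highly irregular firing of cortical cells is inconsistent with temporal integration of random EPSPs, J. Neurosci. 13 (1993) 334.
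\bibitem{HW} J. M. Harrison, R. J. Williams, Brownian models of open queueing networks with homogeneous customer populations, Stochastics 22 (1987) 77.
\bibitem{BDM} A. Braverman, J. G. Dai, M. Miyazawa, Heavy traffic approximation for the stationary distribution of a generalized Jackson network: the BAR approach, Stoch. Syst. 7 (2017) 143.
\bibitem{Lorden} G. Lorden, On excess over the boundary, Ann. Math. Statist. 41 (1970) 520.
\bibitem{HH} P. Hall, C. C. Heyde, Martingale Limit Theory and Its Application, Academic Press, 1980.
\bibitem{Dhar} D. Dhar, Exact solution of a directed-site animals-enumeration problem in three dimensions, Phys. Rev. Lett. 51 (1983) 853.
\bibitem{Herz} A. V. M. Herz, Z. Li, J. L. van Hemmen, Statistical mechanics of temporal association in neural networks with transmission delays, Phys. Rev. Lett. 66 (1991) 1370.
\bibitem{HMM} A. E. Holroyd, I. Marcovici, J. B. Martin, Percolation games, probabilistic cellular automata, and the hard-core model, Probab. Theory Related Fields 174 (2019) 1187.
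\bibitem{Kullmann} R. Kullmann, G. Knoll, D. Bernardi, B. Lindner, Critical current for giant Fano factor in neural models with bistable firing dynamics and implications for signal transmission, Phys. Rev. E 105 (2022) 014416.
\end{thebibliography}

\end{document}
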